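# The Price of Convexity in Automatic Dimension and Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable selection guarantees of the lasso, and of its analogues in sufficient dimension reduction (SDR), rest on an irrepresentable condition. We determine what it costs to remove this condition by changing the convex penalty, which may be tailored to the observed design. For some nearly uncorrelated predictors, a convex penalty that avoids false positives whenever the nonzero coefficients exceed $n^{-\alpha}$ must have estimation error at least $n^{\alpha-1/2-o(1)}$. Selection at the optimal signal level therefore rules out every polynomial rate of convergence. For Gaussian designs in high dimensions and unbounded signals, selection that is uniform given the design costs a factor exponential in $s\sqrt{\log p/n}$. The first bound is sharp, and the unavoidable bias can be confined to a scale factor, which does not affect a subspace. This yields a single convex program that returns the exact structural dimension, the exact active set and the oracle subspace estimator, with no thresholding and no irrepresentable condition.

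## A Introduction

### A.1 Background

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent observations with $\mathbf X_i\in\mathbb R^p$. Let $\boldsymbol f(Y)\in\mathbb R^H$ be a vector of response transformations, such as slice indicators. Put
$$\mathbb X=n^{-1/2}(\mathbf X_1,\dots,\mathbf X_n)^\top,\quad \mathbb F=n^{-1/2}(\boldsymbol f(Y_1),\dots,\boldsymbol f(Y_n))^\top,\quad \widehat{\boldsymbol\Sigma}=\mathbb X^\top\mathbb X,\quad \widehat{\mathbf U}=\mathbb X^\top\mathbb F .$$
Zeng, Mai and Zhang (2024) estimate the central subspace through
$$\widehat{\mathbf B}\in\operatorname*{argmin}_{\mathbf B\in\mathbb R^{p\times H}}\ \tfrac12\operatorname{tr}(\mathbf B^\top\widehat{\boldsymbol\Sigma}\mathbf B)-\operatorname{tr}(\mathbf B^\top\widehat{\mathbf U})+h(\mathbf B).\tag{A.1}$$
Their method, SEAS, takes $h$ to be a group lasso penalty plus a nuclear norm. The aim is to obtain the subspace, its dimension $d$ and the $s$ active variables from one convex program.

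They bound the error of $\widehat{\mathbf B}$ by a multiple of $\sqrt{s\log p/n}$ and estimate $d$ by thresholding singular values. Their Theorem C.1 adds exact variable selection for Gaussian predictors under two further requirements. The active rows of the target must be at least of order $(\sigma_1/\sigma_d)^2\sqrt{s\log p/n}$, where $\sigma_1\ge\dots\ge\sigma_d$ are its nonzero singular values. An irrepresentable condition must also hold.

We ask whether this condition belongs to the particular penalty or to convexity. Throughout, a *convex penalty* is any proper convex function $h$ for which the minimum in (A.1) is attained for every $\mathbb F$. It may depend on $\mathbb X$, on the population covariance and on the parameter class, but not on the responses. It need not be separable, symmetric or efficiently computable.

Section B gives lower bounds for all such penalties. Section C gives a matching construction, and Section D discusses the scope of the results. The proofs are in Sections E–I.

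### A.2 Related work

For a given penalty, the near necessity of an irrepresentable condition is well understood. See Zhao and Yu (2006) and Wainwright (2009) for the lasso, Bach (2008) for the group lasso, and Lee et al. (2015) and Vaiter et al. (2018) for broad families of penalties. Neykov et al. (2016) use the condition in single index models. These results leave room for a penalty adapted to the design, such as the trace lasso of Grave et al. (2011). Nonconvex penalties do not need the condition (Zhang, 2010; Loh and Wainwright, 2017).

The lower bounds we know for whole classes of penalties address other questions. Zhang et al. (2017) and Kelner et al. (2021) treat separable penalties and preconditioned $\ell_1$ penalties on ill-conditioned designs. Oymak et al. (2015) and Kliesch et al. (2019) treat combinations of norms in compressed sensing. Celentano and Montanari (2022) exhibit a constant-order gap in estimation risk for convex penalties when $n$ is proportional to $p$. The general conflict between selection and estimation (Yang, 2005) costs only logarithmic factors in our setting.

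Closest in spirit is Bellec (2018), who shows that noise forces a minimal penalty level, which large signals then reveal as bias. The new step here is that avoiding false positives makes this level multiply along chains of correlated variables. To our knowledge, no earlier result separates all convex penalties from nonconvex ones by a polynomial factor on well-conditioned designs.

## B Lower bounds for convex variable selection

We use the simplest SDR model,
$$Y_i=\mathbf b^\top\mathbf X_i+\epsilon_i,\qquad \epsilon_i\sim N(0,1),\qquad H=1,\quad f(y)=y,\tag{B.1}$$
where the errors are independent of each other and of the predictors. Write $\tau=n^{-1/2}$, and let $\widehat{\mathbf b}$ be any measurable solution of (A.1).

Let $\Theta_\infty(s,a)$ be the set of vectors with at most $s$ nonzero entries, each at least $a$ in magnitude. Let $\Theta(s,a)$ be its intersection with the Euclidean unit ball. Both sets contain $\mathbf 0$. We study the event
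$$\mathcal G(r)=\{\operatorname{supp}(\widehat{\mathbf b})\subseteq\operatorname{supp}(\mathbf b),\ \|\widehat{\mathbf b}-\mathbf b\|_2\le r\},$$
which permits false negatives.

### B.1 Nearly uncorrelated predictors

Fix $\varepsilon\in(0,1)$ and integers $m\ge2$ and $L\ge1$. Consider a graph on $p\ge4m^L$ vertices that consists of two complete $m$-ary trees of depth $L$ and isolated vertices. With $\mathbf A$ its adjacency matrix, define
$$\rho=\frac{\varepsilon}{2\sqrt m},\qquad \boldsymbol\Sigma_{m,L}=\mathbf I_p+\rho\mathbf A,\qquad a=\rho^L .$$
Since $\|\mathbf A\|\le2\sqrt m$, the eigenvalues of $\boldsymbol\Sigma_{m,L}$ lie in $[1-\varepsilon,1+\varepsilon]$.

We assume $a\ge4\tau$. Then $m^L=(\varepsilon/2)^{2L}/a^2\le n/64$, so there are fixed designs with $p\le n$ and $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma_{m,L}$.

**Theorem B.1.** *Assume model (B.1) and $a=\rho^L\ge4\tau$. Let $h$ be any convex penalty.*

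*(i) Suppose $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma_{m,L}$. If $\mathbb P\{\mathcal G(r)\}\ge3/4$ for every $\mathbf b\in\Theta(Lm,a)$, then*
$$(r+\tau)\,a\ \ge\ \tfrac14(\varepsilon/2)^{2L}\,n^{-1/2}.\tag{B.2}$$

*(ii) Suppose the $\mathbf X_i$ are i.i.d. $N(\mathbf 0,\boldsymbol\Sigma_{m,L})$ and $n$ exceeds an absolute constant. If $\mathbb P\{\mathcal G(r)\}\ge1-(32m^L)^{-1}$ for every $\mathbf b\in\Theta(Lm,a)$, then either (B.2) holds or $r>\{12(\sqrt{Lm}+2\sqrt{\log n})\}^{-1}$.*

*(iii) Suppose $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma_{m,L}$ and $h$ is a norm. If $\mathbb P\{\operatorname{supp}(\widehat{\mathbf b})=\operatorname{supp}(\mathbf b)\}\ge3/4$ for every $\mathbf b\in\Theta(Lm,a)$, then (B.2) holds with $r=a$.*

In practice the size of a penalty is chosen from the data. For norms, a polynomial loss persists under every tuning rule.

**Theorem B.2.** *Assume model (B.1), $a=\rho^L\ge4\tau$ and $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma_{m,L}$, and put $s_0=Lm+1$. Let the penalty be $\widehat\lambda h$, where $h$ is a norm and $\widehat\lambda>0$ may depend on the responses and even on $\mathbf b$. If $\mathbb P\{\mathcal G(r)\}\ge3/4$ for every $\mathbf b\in\Theta(s_0,a/2)$, then*
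$$r+3\tau\sqrt{s_0}\ \ge\ \min\left\{\frac{(\varepsilon/2)^{2L}\tau}{32a},\ \Big(\frac{\tau a}{128\sqrt{s_0}}\Big)^{1/2}\right\}.$$

Letting $m$ grow slowly turns these bounds into rates.

**Corollary B.1.** *Fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2]$. Suppose $s/\log n\to\infty$ and $a_n\le n^{-\alpha+o(1)}$. For $p=n$ there is a correlation matrix $\boldsymbol\Sigma$ with eigenvalues in $[1-\varepsilon,1+\varepsilon]$ such that the following hold over $\Theta(s,a_n)$ when $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma$.*

*(i) Every convex penalty with $\inf_{\mathbf b}\mathbb P\{\mathcal G(r)\}\ge3/4$ has $r\ge n^{\alpha-1/2-o(1)}$.*

*(ii) If $\alpha>1/4$ and $n$ is large, no norm recovers the support with probability at least $3/4$ for all $\mathbf b$.*

*(iii) If $\alpha\le1/6$, the bound in (i) also holds for every norm with arbitrary data-driven tuning.*

*Part (i) also holds for i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$ predictors in any dimension $p\ge n$, with $3/4$ replaced by $1-n^{-2\alpha}$.*

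Take $p=n$ and $s=\lceil\log^2n\rceil$. On these designs the lasso estimates at rate $n^{-1/2+o(1)}$. Nonconvex penalties attain that rate while also selecting at level $n^{-1/2+o(1)}$, and SEAS attains both rates when its irrepresentable condition holds.

Corollary B.1 with $\alpha=1/2$ shows that a convex penalty selecting at this level has error at least $n^{-o(1)}$. A norm with oracle tuning still has error at least $n^{-1/3-o(1)}$. Because $\alpha$ can be decreased, any polynomially small failure probability also forces a polynomial loss under random design.

### B.2 Gaussian predictors in high dimensions

When $p$ is much larger than $n$, sample correlations alone produce the same effect.

**Theorem B.3.** *Assume model (B.1) with i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$ predictors, where the eigenvalues of $\boldsymbol\Sigma$ lie in $[\kappa^{-1},\kappa]$. There are $c,C>0$, depending only on $\kappa$, with the following property. If $p\ge n^2$ and $Cs\log p\le n$, then with probability tending to one, $\mathbb X$ is such that for every $a>0$ and every convex penalty $h$:*

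*(i) if $\mathbb P\{\mathcal G(r)\mid\mathbb X\}\ge3/4$ for all $\mathbf b\in\Theta_\infty(s,a)$, then*
$$r+\tau\ \ge\ c\,n^{-1/2}\exp\big(c\,s\sqrt{\log p/n}\big);\tag{B.3}$$

*(ii) if $h$ is a norm and $\mathbb P\{\operatorname{supp}(\widehat{\mathbf b})=\operatorname{supp}(\mathbf b)\mid\mathbb X\}\ge3/4$ for all $\mathbf b\in\Theta_\infty(s,a)$, then (B.3) holds with $r=a$.*

The theorem covers $\boldsymbol\Sigma=\mathbf I_p$. In that case, if $s$ is below a small multiple of $\sqrt{n/\log p}$, the irrepresentable condition holds for all supports and signs at once, and the lasso succeeds. If $s$ exceeds $\sqrt{n/\log p}$ by a factor growing faster than $\log n$, the right side of (B.3) is superpolynomial in $n$. Up to this logarithmic factor, no convex penalty extends the range of the lasso.

The order of the quantifiers matters here. The guarantee is required for all $\mathbf b$ given the design. For one $\mathbf b$ fixed in advance, the lasso can succeed with $n$ of order $s\log p$ (Wainwright, 2009).

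## C Dimension and variable selection without the irrepresentable condition

We return to general SDR models, under the following assumptions.

(A1) The pairs $(\mathbf X_i,Y_i)$ are i.i.d., $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$, and the eigenvalues of $\boldsymbol\Sigma$ lie in $[\kappa^{-1},\kappa]$.

(A2) $\mathrm E\exp\{\|\boldsymbol f(Y)\|_2^2/\kappa_f\}\le2$ for a constant $\kappa_f$.

(A3) The matrix $\mathbf B^\star=\boldsymbol\Sigma^{-1}\mathrm E\{\mathbf X\boldsymbol f(Y)^\top\}$ spans the central subspace. In particular, $Y$ is independent of $\mathbf X$ given $(\mathbf B^\star)^\top\mathbf X$.

Assumption (A3) is the usual coverage condition. Let $\mathbf B^\star$ have rank $d$, nonzero singular values $\sigma_1\ge\dots\ge\sigma_d$, rows $\mathbf B_j^\star$, and row support $\mathcal A$ of size $s$. Put
$$\ell=\log(p\vee n),\qquad \delta=\sqrt{(s+\ell)/n},\qquad \phi=1/(4\kappa).$$

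Our penalties are built from the convex function
$$Q(\mathbf G)=\max_S\big\{\operatorname{tr}(\mathbf G_S^\top\widehat{\boldsymbol\Sigma}_{SS}^{-1}\mathbf G_S)-\mu^2|S|\big\},\qquad\mathbf G\in\mathbb R^{p\times H}.$$
Here $S$ ranges over the empty set and all sets with $\widehat{\boldsymbol\Sigma}_{SS}$ invertible. Define
$$\begin{aligned}
h_1(\mathbf B)&=\sup_{\mathbf G}\{\langle\mathbf G,\mathbf B\rangle-Q(\mathbf G)/(2\gamma)\},\\
h_2(\mathbf B)&=\sup\{\langle\mathbf G,\mathbf B\rangle:Q(\mathbf G)\le\omega^2\},\\
h_3(\mathbf B)&=\frac\gamma2\|\mathbb X\mathbf B\|_F^2+\sum_{j=1}^p\int_0^{\|\mathbf B_j\|_2}(\mu-\gamma\phi u)_+\,du .
\end{aligned}$$
The function $h_1$ is convex and $h_2$ is a norm. The explicit function $h_3$ is convex when $\widehat{\boldsymbol\Sigma}\succeq\phi\mathbf I_p$, which holds with high probability if $n$ is a large multiple of $p$.

These ingredients have precedents. The function $Q$ is a best subset criterion as in Foster and George (1994). The norm $h_2$ is a latent group norm in the sense of Jacob et al. (2009). The sum in $h_3$ is a group version of the concave penalty of Zhang (2010), whose link with convex relaxations of subset selection is described by Dong et al. (2015). Below we also penalize the singular values of the fitted matrix, as in Chen et al. (2013).

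**Theorem C.1.** *Assume (A1)–(A3) and $d\ge1$. There are constants $C_1,C_2,C_3$, depending only on $(\kappa,\kappa_f,H)$, such that the following holds. Let $\mu=C_1\sqrt{\ell/n}$, $0<\gamma\le1$ and $\lambda\ge0$, with $\lambda\ge C_1\delta$ if $d<H$. Suppose*
$$n\ge C_2s\ell,\qquad \sigma_d\ge C_2(\lambda+\delta),\qquad \min_{j\in\mathcal A}\|\mathbf B^\star_j\|_2\ge C_2\gamma^{-1}\sqrt{\ell/n}.\tag{C.1}$$
*Take $h(\mathbf B)=h_1(\mathbf B)+\lambda\|\mathbb X\mathbf B\|_*$. With probability at least $1-1/n$, problem (A.1) has a unique solution, and:*

*(i) $\widehat{\mathbf B}$ has rank $d$ and row support $\mathcal A$;*

*(ii) its column space equals that of the reduced-rank least squares estimator computed with $\mathcal A$ and $d$ known, and $\|\mathbf P_{\widehat{\mathbf B}}-\mathbf P_{\mathbf B^\star}\|_F\le C_3\delta/\sigma_d$;*

*(iii) $\|\widehat{\mathbf B}-\mathbf B^\star\|_F\le C_3(\gamma\sigma_1+\lambda+\delta)$.*

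*The same holds with $h_2$ in place of $h_1$ if $0<\omega\le\sigma_1/C_2$ and $\gamma$ is read as $\omega/\sigma_1$. It holds with $h_3$ in place of $h_1$ on the additional event $\widehat{\boldsymbol\Sigma}\succeq\phi\mathbf I_p$.*

With $\gamma=1$, rows of size $\sqrt{\ell/n}$ suffice for exact selection, and the subspace is estimated at the oracle rate. The large bias demanded by Theorem B.1 is present, but it takes the form of a common factor $1/(1+\gamma)$, which leaves the column space unchanged. Varying $\gamma$ traces out the whole trade-off.

**Corollary C.1.** *Assume model (B.1), with either (A1) or a fixed design for which the eigenvalues of $\widehat{\boldsymbol\Sigma}$ lie in $[\kappa^{-1},\kappa]$. There is $C$, depending only on $\kappa$, such that for each $a\in[C\sqrt{\ell/n},1]$ some convex penalty satisfies*
$$\operatorname{supp}(\widehat{\mathbf b})=\operatorname{supp}(\mathbf b),\qquad\|\widehat{\mathbf b}-\mathbf b\|_2\le Ca^{-1}\sqrt{\ell/n}$$
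*with probability at least $1-1/n$, for every $\mathbf b\in\Theta(p,a)$. If $a\ge C(\ell/n)^{1/4}$, the penalty can be taken to be a norm.*

Hence the exponent $\alpha-1/2$ in Corollary B.1(i) and the threshold $1/4$ in Corollary B.1(ii) are both sharp.

## D Further discussion

The lower bounds have a simple mechanism. To keep a null variable out, the penalty must charge it enough to overcome the noise. It must also charge it the correlation-weighted sum of the charges on the active variables that can stand in for it. Convexity prevents a charge from falling as a coefficient grows. On a tree, the charges are therefore multiplied by $m\rho$ at each level, and the charge at the root appears as bias. Concave penalties escape because they stop charging large coefficients.

The bounds concern the loss in (A.1). They do not cover two-stage methods whose penalty is built from the responses, or methods that change the loss, such as that of Jia and Rohe (2015).

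Two questions remain open. We do not know whether the exponent $1/3$ for tuned norms is sharp. Also, evaluating $Q$ is a subset search, so for $p>n$ Theorem C.1 shows what convexity permits but does not supply a fast algorithm. We do not know whether an efficiently computable convex penalty has the same guarantee in that regime.

## E Preparation for proofs

Let $\mathbf x_j$ be the $j$th column of $\mathbb X$ and $\mathbf e_j$ the $j$th standard basis vector. Let $\mathcal L_S$ be the span of $\{\mathbf x_j:j\in S\}$ and $\mathbf P_S$ the orthogonal projection onto it. We write $N$ for a standard normal variable and $\Phi$ for its distribution function. The constants $c,C$ may change between occurrences.

In model (B.1), given $\mathbb X$, the response vector is $\mathbf y=\mathbb F=\mathbb X\mathbf b+\tau\boldsymbol\xi$ with $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_n)$. For a convex penalty $h$, define
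$$\Psi(\mathbf y)=\min_{\mathbf b}\{\tfrac12\|\mathbf y-\mathbb X\mathbf b\|_2^2+h(\mathbf b)\},\qquad \widehat{\boldsymbol\theta}(\mathbf y)=\mathbb X\widehat{\mathbf b},\qquad \overline\Psi(\boldsymbol\theta)=\mathrm E\,\Psi(\boldsymbol\theta+\tau\boldsymbol\xi).$$

**Proposition E.1.** *(Moreau, 1965) The fitted value $\widehat{\boldsymbol\theta}(\mathbf y)$ is unique and 1-Lipschitz in $\mathbf y$. The function $\Psi$ is convex and differentiable, with $\nabla\Psi(\mathbf y)=\mathbf y-\widehat{\boldsymbol\theta}(\mathbf y)$.*

This is Moreau's theorem for the closure of $\boldsymbol\theta\mapsto\inf\{h(\mathbf b):\mathbb X\mathbf b=\boldsymbol\theta\}$. It follows that $\overline\Psi$ is finite and convex, with $\nabla\overline\Psi(\boldsymbol\theta)=\boldsymbol\theta-\mathrm E\,\widehat{\boldsymbol\theta}(\boldsymbol\theta+\tau\boldsymbol\xi)$.

**Proposition E.2.** *(Borell, 1975) If $\mathbb P(\boldsymbol\xi\in D)\ge\Phi(q)$, then for all $u,w\ge0$ and every unit vector $\mathbf v$,*
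$$\mathbb P\{\operatorname{dist}(\boldsymbol\xi+w\mathbf v,D)\le u\}\ge\Phi(q+u-w).$$

The case $w=0$ is the Gaussian isoperimetric inequality. The general case follows from it by the Neyman–Pearson lemma.

**Proposition E.3.** *(Davidson and Szarek, 2001, Theorem II.13, with a union bound) For i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$ predictors there is an absolute constant $c_0>0$ such that, with probability at least $1-2e^{-c_0n}$,*
$$\tfrac14\mathbf u^\top\boldsymbol\Sigma\mathbf u\le\|\mathbb X\mathbf u\|_2^2\le4\mathbf u^\top\boldsymbol\Sigma\mathbf u$$
*for all $\mathbf u$ with at most $c_0n/\log p$ nonzero entries.*

The next lemma converts a selection guarantee into growth of $\overline\Psi$.

**Lemma E.1.** *Let $\mathbf v$ be a unit vector, and suppose that $\langle\widehat{\boldsymbol\theta}(\boldsymbol\theta+\tau\boldsymbol\xi)-\boldsymbol\theta,\mathbf v\rangle\le\eta$ with probability at least $3/4$. Then*
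$$\overline\Psi(\boldsymbol\theta+t\mathbf v)-\overline\Psi(\boldsymbol\theta)\ge(2\tau/3-\eta)\,t-3\tau^2/4\quad\text{for all }t\ge0,\tag{E.1}$$
$$-\langle\nabla\overline\Psi(\boldsymbol\theta),\mathbf v\rangle\le\eta+\tau.\tag{E.2}$$

*Proof of Lemma E.1.* Put $q=2/3$, so that $\Phi(q)<3/4$. The function
$$g(\boldsymbol\xi)=\tau^{-1}\{\langle\widehat{\boldsymbol\theta}(\boldsymbol\theta+\tau\boldsymbol\xi)-\boldsymbol\theta,\mathbf v\rangle-\eta\}$$
is 1-Lipschitz. Proposition E.2 with $D=\{g\le0\}$ gives
$$\mathrm E\,g(\boldsymbol\xi+w\mathbf v)\le\int_0^\infty\{1-\Phi(q+u-w)\}\,du=\mathrm E(N+w-q)_+=w-q+\mathrm E(q-w-N)_+ .$$
Taking $w=0$ yields (E.2). With $w=t/\tau$,
$$\frac{d}{dt}\overline\Psi(\boldsymbol\theta+t\mathbf v)=t-\eta-\tau\,\mathrm E\,g(\boldsymbol\xi+w\mathbf v)\ge q\tau-\eta-\tau\,\mathrm E(q-w-N)_+ .$$
The integral of the last term over $t\ge0$ has magnitude
$$\tau^2\,\mathrm E(q-N)_+^2/2\le\tau^2(1+q^2)/2<3\tau^2/4 .$$
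This proves (E.1). □

## F Proof of Theorems B.1 and B.2

Label the root of one tree as vertex 1, and write $\boldsymbol\Sigma=\boldsymbol\Sigma_{m,L}$. Both proofs follow a long path of sparse vectors, each of which is an orthogonal projection of the previous one.

**Lemma F.1.** *There are vectors $\mathbf e_1=\mathbf b^{(0)},\mathbf b^{(1)},\dots,\mathbf b^{(K)}=\mathbf 0$ in $\Theta(Lm,a)$, supported on this tree, with $m^L\le K<2m^L$. Moreover, $\mathcal A_k=\operatorname{supp}(\mathbf b^{(k)})$ and $\mathbf z_k=\mathbf b^{(k-1)}-\mathbf b^{(k)}$ satisfy*
$$\boldsymbol\Sigma_{\mathcal A_k\mathcal A_k}=\mathbf I,\qquad(\boldsymbol\Sigma\mathbf z_k)_{\mathcal A_k}=\mathbf 0,\qquad\mathbf z_k^\top\boldsymbol\Sigma\mathbf z_k\ge a^2,\qquad k=1,\dots,K .$$

*Proof of Lemma F.1.* An active vertex of depth $i$ always carries the coefficient $\rho^i$. Start with only the root active. At each step choose an active vertex $j$ of maximal depth. Delete it if it is a leaf, and otherwise replace it by its $m$ children.

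Each vertex is processed once, so $m^L\le K<2m^L$. At most $m$ vertices of each depth are active at any time, and the root is active only at the start. The Euclidean norm decreases because $m\rho^2<1$. Hence every vector lies in $\Theta(Lm,a)$.

No active vertex is an ancestor of another, which gives $\boldsymbol\Sigma_{\mathcal A_k\mathcal A_k}=\mathbf I$. It also shows that the other previously active vertices are adjacent neither to $j$ nor to its children.

In a deletion, $\mathbf z_k=a\mathbf e_j$, and the remaining claims follow at once. In a replacement at depth $i<L$,
$$\mathbf z_k=\rho^i\Big(\mathbf e_j-\rho\sum_{l\text{ child of }j}\mathbf e_l\Big).$$
Then $(\boldsymbol\Sigma\mathbf z_k)_l=\rho^i(\rho-\rho)=0$ for each child $l$, and $\mathbf z_k^\top\boldsymbol\Sigma\mathbf z_k=\rho^{2i}(1-m\rho^2)\ge\rho^{2i+2}\ge a^2$. □

*Proof of Theorem B.1.* Put $t_k=\|\mathbb X\mathbf z_k\|_2$ and $\mathbf v_k=\mathbb X\mathbf z_k/t_k$. For parts (i) and (ii), we first find a design with two properties:

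(a) $\mathbb P\{\mathcal G(r)\mid\mathbb X\}\ge3/4$ under each of $\mathbf b^{(0)},\dots,\mathbf b^{(K)}$;

(b) $\|\mathbf x_1\|_2\le1.1$, and for all $k\ge1$, $t_k\ge0.9a$ and $r\|\mathbb X_{\mathcal A_k}^\top\mathbf v_k\|_2\le\tau/12$.

In part (i), the given design has both properties, since $\mathbb X_{\mathcal A_k}^\top\mathbf v_k=\mathbf 0$ by Lemma F.1.

In part (ii), we may assume $r\le\{12(\sqrt{Lm}+2\sqrt{\log n})\}^{-1}$. By Markov's inequality, (a) fails with probability at most $2m^L\cdot4/(32m^L)=1/4$. By Lemma F.1, $\mathbb X_{\mathcal A_k}$ has i.i.d. $N(0,\tau^2)$ entries and is independent of $\mathbb X\mathbf z_k$. Therefore
$$\|\mathbb X_{\mathcal A_k}^\top\mathbf v_k\|_2\le\tau(\sqrt{Lm}+2\sqrt{\log n})$$
except with probability $n^{-2}$. Each bound on $t_k$ or $\|\mathbf x_1\|_2$ fails with probability at most $e^{-cn}$. Since $K\le n$, some realization of $\mathbb X$ satisfies (a) and (b) when $n$ is large. Fix it, together with its penalty.

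Under $\mathbf b^{(k)}$, on the event $\mathcal G(r)$, we have $\langle\mathbb X(\widehat{\mathbf b}-\mathbf b^{(k)}),\mathbf v_k\rangle\le\tau/12$. By (E.1) and $\tau\le a/4$,
$$\overline\Psi(\mathbb X\mathbf b^{(k-1)})-\overline\Psi(\mathbb X\mathbf b^{(k)})\ge\tfrac7{12}(0.9)\tau a-\tfrac3{16}\tau a\ge\tfrac13\tau a .$$
Summing over $k$ gives
$$\overline\Psi(\mathbf x_1)-\overline\Psi(\mathbf 0)\ \ge\ \frac{m^L\tau a}{3}=\frac{(\varepsilon/2)^{2L}\tau}{3a}.\tag{F.1}$$

For the opposite bound, apply (E.2) with $\boldsymbol\theta=\mathbf x_1$, $\mathbf v=-\mathbf x_1/\|\mathbf x_1\|_2$ and $\eta=\|\mathbf x_1\|_2r$. By convexity,
$$\overline\Psi(\mathbf x_1)-\overline\Psi(\mathbf 0)\le\langle\nabla\overline\Psi(\mathbf x_1),\mathbf x_1\rangle\le\|\mathbf x_1\|_2(\|\mathbf x_1\|_2r+\tau)\le1.21(r+\tau).$$
Together with (F.1), this proves (i) and (ii).

For (iii), note that on the fixed design the derivation of (F.1) uses only the absence of false positives. The triangle inequality for $h$ gives, on any design,
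$$\overline\Psi(t\mathbf x_1)-\overline\Psi(\mathbf 0)\le t\,h(\mathbf e_1),\qquad t\ge0.\tag{F.2}$$
Now take $\mathbf b=a\mathbf e_1$. If $\widehat{\mathbf b}$ is a nonzero multiple of $\mathbf e_1$, optimality along $\mathbf e_1$ forces $|\mathbf x_1^\top\mathbf y|>h(\mathbf e_1)$. This event has probability at least $3/4$. Since $\mathbf x_1^\top\mathbf y\sim N(a\|\mathbf x_1\|_2^2,\tau^2\|\mathbf x_1\|_2^2)$ and $\mathbb P(|N|>1)<3/4$,
$$h(\mathbf e_1)\le\|\mathbf x_1\|_2(\|\mathbf x_1\|_2a+\tau).\tag{F.3}$$
Here $\|\mathbf x_1\|_2=1$, and (F.1)–(F.3) give (iii). □

*Proof of Theorem B.2.* Put $\bar r=r+3\tau\sqrt{s_0}$ and suppose that
$$\bar r^2<\tau a/(128\sqrt{s_0}).\tag{F.4}$$
We show that $\bar r$ is then at least the first term of the minimum. Since $\bar r\ge3\tau\sqrt{s_0}$, (F.4) implies $\sqrt{s_0}\,r\le1/4$.

Let $j_*$ maximize $h(\mathbf e_j)$, and put $W=h(\mathbf e_{j_*})$. Apply Lemma F.1 to a tree that does not contain $j_*$, and set
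$$\mathbf u^{(k)}=(\mathbf e_{j_*}+\mathbf b^{(k)})/2\in\Theta(s_0,a/2).$$
We prove by downward induction on $k$ that
$$h(\mathbf u^{(k-1)})-h(\mathbf u^{(k)})\ge\tau aW/(64\bar r).\tag{F.5}$$
In step $k$ we may use $h(\mathbf u^{(k)})\ge h(\mathbf u^{(K)})=W/2$.

Write $\mathbf b=\mathbf u^{(k)}$, $S=\operatorname{supp}(\mathbf b)$ and $\mathbf z=\mathbf z_k/2$. The columns of $\mathbb X_S$ are orthonormal, $\mathbb X\mathbf z\perp\mathcal L_S$, and $\|\mathbb X\mathbf z\|_2\ge a/2$. The three events
$$\mathcal G(r),\qquad\{\langle\boldsymbol\xi,\mathbf v_k\rangle\ge1/4\},\qquad\{\|\mathbf P_S\boldsymbol\xi\|_2\le3\sqrt{s_0}\}$$
fail with probabilities at most $1/4$, $3/5$ and $1/9$. These sum to less than one, so we can fix a $\boldsymbol\xi$ in all three events.

Let $\mathbf R=\mathbf y-\mathbb X\widehat{\mathbf b}$ and $\mathbf g=\mathbb X^\top\mathbf R/\widehat\lambda\in\partial h(\widehat{\mathbf b})$. Then $|\mathbf g^\top\mathbf w|\le h(\mathbf w)$ for all $\mathbf w$, and $\mathbf g^\top\widehat{\mathbf b}=h(\widehat{\mathbf b})$. We also have
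$$h(\widehat{\mathbf b}-\mathbf b)\le W\sqrt{s_0}\,r\le W/4,\qquad\|\widehat{\mathbf b}\|_2\le2^{-1/2}+r\le1,\qquad\|\mathbf P_S\mathbf R\|_2\le\bar r .$$
It follows that $\widehat\lambda W/4\le\widehat\lambda h(\widehat{\mathbf b})=\langle\mathbf R,\mathbb X\widehat{\mathbf b}\rangle\le\bar r$. Hence
$$\mathbf g^\top\mathbf z=\tau\langle\boldsymbol\xi,\mathbb X\mathbf z\rangle/\widehat\lambda\ge\tau aW/(32\bar r).$$
Consequently,
$$h(\mathbf b+\mathbf z)\ge\mathbf g^\top(\mathbf b+\mathbf z)\ge h(\mathbf b)-2h(\widehat{\mathbf b}-\mathbf b)+\mathbf g^\top\mathbf z\ge h(\mathbf b)-2W\sqrt{s_0}\,\bar r+\frac{\tau aW}{32\bar r}.$$
By (F.4), this gives (F.5).

Summing (F.5) and using the maximality of $W$,
$$m^L\tau aW/(64\bar r)\le h(\mathbf u^{(0)})-h(\mathbf u^{(K)})\le h(\mathbf b^{(0)})/2\le W/2 .$$
Thus $\bar r\ge m^L\tau a/32=(\varepsilon/2)^{2L}\tau/(32a)$. □

## G Proof of Theorem B.3

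We work on the event of Proposition E.3, with $C$ large enough that $s+1\le c_0n/\log p$. On this event,
$$\|\mathbf x_j\|_2\le2\sqrt\kappa,\qquad\operatorname{dist}(\mathbf x_j,\mathcal L_S)\ge1/(2\sqrt\kappa)\quad\text{whenever }|S|\le s\text{ and }j\notin S.\tag{G.1}$$
The first lemma supplies the variables that play the role of children.

**Lemma G.1.** *Let $\nu=\{\log p/(8\kappa n)\}^{1/2}$. With probability tending to one, every unit vector $\mathbf v\in\mathbb R^n$ satisfies $|\mathbf x_k^\top\mathbf v|\ge\nu$ for at least two indices $k$.*

*Proof of Lemma G.1.* For fixed $\mathbf v$, the vector $\sqrt n\,\mathbb X^\top\mathbf v\sim N(\mathbf 0,\boldsymbol\Sigma)$ has the law of $\kappa^{-1/2}\mathbf g+\mathbf g'$, where $\mathbf g$ is standard normal and independent of $\mathbf g'$. Given $\mathbf g'$, the coordinates are independent. For large $p$, each exceeds $2\sqrt n\,\nu$ in magnitude with probability at least
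$$\mathbb P\{|N|\ge\sqrt{(\log p)/2}\}\ge p^{-1/3}.$$
Fewer than two coordinates do so with probability at most $p(1-p^{-1/3})^{p-1}\le\exp(-p^{2/3}/2)$.

The unit sphere has a net of mesh $\nu/(2\sqrt\kappa)$ with at most $\exp(Cn\log n)$ points. Since $p^{2/3}\ge n^{4/3}$, a union bound gives the claim on the net with $2\nu$ in place of $\nu$. The first part of (G.1) extends it to the sphere. □

Fix a design satisfying (G.1) and the conclusion of Lemma G.1. By convexity, the limit
$$\Psi_\infty(\boldsymbol\theta)=\lim_{t\to\infty}\{\overline\Psi(t\boldsymbol\theta)-\overline\Psi(\mathbf 0)\}/t$$
exists in $(-\infty,\infty]$.

Let $|S|\le s$, let $\boldsymbol\theta=\mathbb X\mathbf b$ with $\operatorname{supp}(\mathbf b)\subseteq S$, and let $\mathbf z\perp\mathcal L_S$. For large $t$ we have $t\mathbf b\in\Theta_\infty(s,a)$. Under either hypothesis of the theorem, (E.1) then applies at $t\boldsymbol\theta$ in the direction of $\mathbf z$ with $\eta=0$. Dividing by $t$ and passing to the limit gives
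$$\Psi_\infty(\boldsymbol\theta+\mathbf z)\ge\Psi_\infty(\boldsymbol\theta)+(2\tau/3)\|\mathbf z\|_2 .\tag{G.2}$$

For $j\notin S$, let $\mathbf w(S,j)$ be the unit vector in the direction of $(\mathbf I-\mathbf P_S)\mathbf x_j$. In this section put $m=\lceil16\kappa^{3/2}/\nu\rceil$.

**Lemma G.2.** *For every integer $i\ge0$, every $S$ with $|S|\le s-im$, and all $j\notin S$, $\boldsymbol\theta\in\mathcal L_S$ and $t\in\mathbb R$,*
$$\Psi_\infty\{\boldsymbol\theta+t\,\mathbf w(S,j)\}\ge\Psi_\infty(\boldsymbol\theta)+(2\tau/3)\,2^i|t| .$$

*Proof of Lemma G.2.* The case $i=0$ is (G.2). Let $i\ge1$, $\mathbf w=\mathbf w(S,j)$ and $S_0=S$. We choose $j_1,\dots,j_m$, all different from $j$, by forward regression, and set $S_k=S_{k-1}\cup\{j_k\}$.

By (G.1), the residual $\mathbf r_k=(\mathbf I-\mathbf P_{S_{k-1}})\mathbf w$ satisfies
$$\|\mathbf r_k\|_2=\frac{\operatorname{dist}(\mathbf x_j,\mathcal L_{S_{k-1}})}{\operatorname{dist}(\mathbf x_j,\mathcal L_S)}\ge\frac1{4\kappa}.$$
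Lemma G.1 provides $j_k\ne j$ with $|\mathbf x_{j_k}^\top\mathbf r_k|\ge\nu/(4\kappa)$. Necessarily $j_k\notin S_{k-1}$.

Put $\mathbf w_k=\mathbf w(S_{k-1},j_k)$ and $c_k=\mathbf w^\top\mathbf w_k$. Then $|c_k|\ge\nu/(8\kappa^{3/2})$, so $\sum_{k=1}^m|c_k|\ge2$.

The projection of $\boldsymbol\theta+t\mathbf w$ onto $\mathcal L_{S_m}$ is $\boldsymbol\theta+t\sum_kc_k\mathbf w_k$. Apply (G.2), and then the induction hypothesis to $(S_{k-1},j_k)$ for $k=m,\dots,1$. This gives
$$\Psi_\infty(\boldsymbol\theta+t\mathbf w)\ge\Psi_\infty\Big(\boldsymbol\theta+t\sum_{k=1}^mc_k\mathbf w_k\Big)\ge\Psi_\infty(\boldsymbol\theta)+\frac{2\tau}3\,2^{i-1}|t|\sum_{k=1}^m|c_k| ,$$
which completes the induction. □

*Proof of Theorem B.3.* Lemma G.2 with $S=\emptyset$ gives
$$\Psi_\infty(\mathbf x_1)\ge(2\tau/3)\,2^{\lfloor s/m\rfloor}\|\mathbf x_1\|_2 .$$
In case (i), convexity and (E.2) at $t\mathbf x_1$ give $\Psi_\infty(\mathbf x_1)\le\|\mathbf x_1\|_2(\|\mathbf x_1\|_2r+\tau)$. In case (ii), (F.2) and (F.3) give the same bound with $r=a$. Since $\|\mathbf x_1\|_2\le2\sqrt\kappa$ and $m\le C\sqrt{n/\log p}$, (B.3) follows. □

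## H Proof of Theorem C.1

Let $\mathbf B^\circ$ be the least squares estimator with rows restricted to $\mathcal A$. Let $\mathbf Z=(\mathbf I-\mathbf P_{\mathcal A})\mathbb F$ be its residual matrix, and put $\bar s=c_0n/\ell$. Constants in this section depend only on $(\kappa,\kappa_f,H)$. We fix $C_0$ first, then $C_1$, then $C_2$.

**Lemma H.1.** *With probability at least $1-1/n$, all of the following hold.*

*(a) $\phi\|\mathbf u\|_2^2\le\|\mathbb X\mathbf u\|_2^2\le4\kappa\|\mathbf u\|_2^2$ for all $\mathbf u$ with at most $\bar s$ nonzero entries.*

*(b) $\|\mathbf Z\|_F\le C_0$ and $\max_j\|\mathbf Z^\top\mathbf x_j\|_2\le C_0\sqrt{\ell/n}$.*

*(c) $\|\mathbf B^\circ-\mathbf B^\star\|_F\le C_0\delta$.*

*(d) $\|\mathbf B^\circ_j-\mathbf B^\star_j\|_2\le C_0\sqrt{\ell/n}+C_0(\delta/\sigma_d)\|\mathbf B^\star_j\|_2$ for all $j\in\mathcal A$.*

*Proof of Lemma H.1.* Part (a) is Proposition E.3.

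For (b), a Chernoff bound and (A2) give $\|\mathbf Z\|_F\le\|\mathbb F\|_F\le C$ except with probability $e^{-n}$. For $j\in\mathcal A$ we have $\mathbf Z^\top\mathbf x_j=\mathbf 0$. For $j\notin\mathcal A$, the population residual of $X_j$ on $\mathbf X_{\mathcal A}$ is normal, has variance at most $\kappa$, and is independent of $(\mathbf X_{\mathcal A},Y)$. This observation is also used by Neykov et al. (2016) and Zeng et al. (2024). Given $\mathbb X_{\mathcal A}$ and the responses, each entry of $\mathbf Z^\top\mathbf x_j$ is therefore centered normal with variance at most $\kappa\|\mathbf Z\|_F^2/n$. A union bound finishes (b).

For (c), the errors $\boldsymbol\zeta_i=\boldsymbol f(Y_i)-(\mathbf B^\star)^\top\mathbf X_i$ satisfy $\mathrm E(\mathbf X_i\boldsymbol\zeta_i^\top)=\mathbf 0$. They have bounded sub-Gaussian norm, because $\mathrm E\|(\mathbf B^\star)^\top\mathbf X\|_2^2\le\mathrm E\|\boldsymbol f(Y)\|_2^2$. Bernstein's inequality over a $1/2$-net of the unit sphere in $\mathbb R^s$ gives
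$$\Big\|n^{-1}\sum_{i=1}^n\mathbf X_{i,\mathcal A}\boldsymbol\zeta_i^\top\Big\|_F\le C\delta$$
except with probability $e^{-3\ell}$. Multiplying by $\widehat{\boldsymbol\Sigma}_{\mathcal{AA}}^{-1}$ and using (a) yields (c).

For (d), let
$$\mathbf D=\boldsymbol\Sigma_{\mathcal{AA}}^{1/2}(\mathbf B^\circ_{\mathcal A}-\mathbf B^\star_{\mathcal A}),\qquad\mathbf M=\boldsymbol\Sigma_{\mathcal{AA}}^{1/2}\mathbf B^\star_{\mathcal A},$$
and let $\boldsymbol\Pi$ be the projection onto the column space of $\mathbf M$. Then
$$\mathbf B^\circ_{\mathcal A}-\mathbf B^\star_{\mathcal A}=\mathbf B^\star_{\mathcal A}\mathbf M^+\mathbf D+\boldsymbol\Sigma_{\mathcal{AA}}^{-1/2}(\mathbf I-\boldsymbol\Pi)\mathbf D .$$
By (c), row $j$ of the first term has norm at most $C(\delta/\sigma_d)\|\mathbf B^\star_j\|_2$. If $s\le2d+\ell$, the second term has norm at most $C\delta\le C\sqrt{\ell/n}$.

Suppose instead that $s>2d+\ell$. By (A3), the joint law of $(\boldsymbol\Sigma_{\mathcal{AA}}^{-1/2}\mathbf X_{\mathcal A},Y)$ is invariant under orthogonal maps that fix the range of $\boldsymbol\Pi$ pointwise. Least squares is equivariant under these maps. Each column of $(\mathbf I-\boldsymbol\Pi)\mathbf D$ is therefore spherically symmetric in a space of dimension $s-d$.

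By concentration on the sphere and a union bound, every entry of the second term is at most $C\|\mathbf D\|_F\sqrt{\ell/(s-d)}$ in magnitude, except with probability $e^{-3\ell}$. By (c), this is at most $C\sqrt{\ell/n}$. □

The rest of the argument is deterministic on this event. Write the singular value decomposition $\mathbb X\mathbf B^\circ=\sum_i\widehat\sigma_i\mathbf u_i\mathbf v_i^\top$, and define
$$\mathbf P=\sum_{i\le d}\mathbf v_i\mathbf v_i^\top,\qquad\widetilde{\mathbf B}=\mathbf B^\circ\sum_{i\le d}(1-\lambda/\widehat\sigma_i)\mathbf v_i\mathbf v_i^\top .$$
The matrix $\mathbf B^\circ\mathbf P$ is the oracle reduced-rank estimator.

**Lemma H.2.** *The matrix $\widetilde{\mathbf B}$ has rank $d$ and the same column space as $\mathbf B^\circ\mathbf P$. Moreover,*
$$\|\mathbf B^\circ\mathbf P-\mathbf B^\star\|_F\le C\delta,\qquad\|\widetilde{\mathbf B}-\mathbf B^\star\|_F\le C(\lambda+\delta),\qquad c\sigma_1\le\|\mathbb X\widetilde{\mathbf B}\|_F\le C\sigma_1,$$
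*and $\|\widetilde{\mathbf B}_j\|_2\ge\|\mathbf B^\star_j\|_2/4$ for $j\in\mathcal A$. Finally, $\mathbf R_2=\mathbb X(\mathbf B^\circ-\widetilde{\mathbf B})$ is a subgradient of $\lambda\|\cdot\|_*$ at every positive multiple of $\mathbb X\widetilde{\mathbf B}$.*

*Proof of Lemma H.2.* Weyl's inequality, Lemma H.1(a),(c) and (C.1) give $\widehat\sigma_i\ge\sigma_i/(4\sqrt\kappa)>2\lambda$ for $i\le d$. They give $\widehat\sigma_i\le2\sqrt\kappa\,C_0\delta\le\lambda$ for $i>d$. This proves the claims on rank and column space. It also proves the subgradient claim, since
$$\mathbf R_2=\lambda\sum_{i\le d}\mathbf u_i\mathbf v_i^\top+\sum_{i>d}\widehat\sigma_i\mathbf u_i\mathbf v_i^\top .$$

Because $\mathbb X\mathbf B^\circ\mathbf P$ is a best rank-$d$ approximation of $\mathbb X\mathbf B^\circ$,
$$\|\mathbb X(\mathbf B^\circ\mathbf P-\mathbf B^\star)\|_F\le2\|\mathbb X(\mathbf B^\circ-\mathbf B^\star)\|_F .$$
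Also $\|\mathbb X(\widetilde{\mathbf B}-\mathbf B^\circ\mathbf P)\|_F=\lambda\sqrt d$. The three displayed bounds of the lemma now follow from Lemma H.1(a),(c) and (C.1).

The first of them gives $\|\mathbf B^\star(\mathbf I-\mathbf P)\|_F\le C\delta$. Since $\mathbf B_j^\star$ lies in the row space of $\mathbf B^\star$,
$$\|(\mathbf I-\mathbf P)\mathbf B_j^\star\|_2\le C(\delta/\sigma_d)\|\mathbf B_j^\star\|_2 .$$
With Lemma H.1(d) and (C.1), this yields $\|\mathbf P\mathbf B_j^\circ\|_2\ge\|\mathbf B^\star_j\|_2/2$. Each factor $1-\lambda/\widehat\sigma_i$ is at least $1/2$, so the row bound follows. □

We now construct the solution. For $h_1$ and $h_3$, put $t=\gamma/(1+\gamma)$. For $h_2$, put
$$t=(\omega^2+\mu^2s)^{1/2}/\|\mathbb X\widetilde{\mathbf B}\|_F .$$
In the latter case, (C.1) gives $\sqrt H\sigma_1\ge\|\mathbf B^\star\|_F\ge C_2(\sigma_1/\omega)\sqrt{s\ell/n}$, so $\mu\sqrt s\le\omega$. Hence in every case $c\gamma\le t\le\min(C\gamma,1/2)$. Define
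$$\widehat{\mathbf B}=(1-t)\widetilde{\mathbf B},\qquad\mathbf W=t\,\mathbb X\widetilde{\mathbf B},\qquad\mathbf R_1=\mathbf W+\mathbf Z,\qquad\mathbf G=\mathbb X^\top\mathbf R_1 .$$
Then $\mathbb F-\mathbb X\widehat{\mathbf B}=\mathbf R_1+\mathbf R_2$.

**Lemma H.3.** *The maximum defining $Q(\mathbf G)$ is attained only at $S=\mathcal A$. Hence $Q(\mathbf G)=\|\mathbf W\|_F^2-\mu^2s$, and $Q$ is differentiable at $\mathbf G$ with gradient $2t\widetilde{\mathbf B}$.*

*Proof of Lemma H.3.* The term indexed by $S$ equals $q_S=\|\mathbf P_S\mathbf R_1\|_F^2-\mu^2|S|$. Let $S\ne\mathcal A$ and $T=S\cup\mathcal A$.

If $|T|>\bar s$, then $|S|-s>\bar s/2$. For $C_1$ large,
$$q_S-q_{\mathcal A}\le\|\mathbf Z\|_F^2-\mu^2\bar s/2\le C_0^2-c_0C_1^2/2<0 .$$

Now let $|T|\le\bar s$. Using $\|\mathbf x+\mathbf y\|^2\ge\|\mathbf x\|^2/2-\|\mathbf y\|^2$,
$$\begin{aligned}\|\mathbf P_S\mathbf R_1\|_F^2&=\|\mathbf W\|_F^2+\|\mathbf P_T\mathbf Z\|_F^2-\|(\mathbf I-\mathbf P_S)\mathbf W+(\mathbf P_T-\mathbf P_S)\mathbf Z\|_F^2\\&\le\|\mathbf W\|_F^2+2\|\mathbf P_T\mathbf Z\|_F^2-\tfrac12\|(\mathbf I-\mathbf P_S)\mathbf W\|_F^2 .\end{aligned}$$
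Lemma H.1(a),(b) and $\mathbb X_{\mathcal A}^\top\mathbf Z=\mathbf 0$ give
$$\|\mathbf P_T\mathbf Z\|_F^2\le|S\setminus\mathcal A|\,\frac{C_0^2\ell}{\phi n},\qquad\|(\mathbf I-\mathbf P_S)\mathbf W\|_F^2\ge\phi t^2\sum_{j\in\mathcal A\setminus S}\|\widetilde{\mathbf B}_j\|_2^2 .$$
Therefore
$$q_S-q_{\mathcal A}\le|S\setminus\mathcal A|\Big(\frac{2C_0^2\ell}{\phi n}-\mu^2\Big)-\sum_{j\in\mathcal A\setminus S}\Big(\frac{\phi t^2}2\|\widetilde{\mathbf B}_j\|_2^2-\mu^2\Big).$$
The first bracket is negative for $C_1$ large. Each remaining bracket is positive for $C_2$ large, because $t\|\widetilde{\mathbf B}_j\|_2\ge cC_2\sqrt{\ell/n}$. Thus $q_S<q_{\mathcal A}$.

Near $\mathbf G$, the function $Q$ therefore coincides with the quadratic indexed by $\mathcal A$. Its gradient at $\mathbf G$ is $2\widehat{\boldsymbol\Sigma}_{\mathcal{AA}}^{-1}\mathbf G_{\mathcal A}=2t\widetilde{\mathbf B}_{\mathcal A}$ on $\mathcal A$ and zero elsewhere. □

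*Proof of Theorem C.1.* We check that $\mathbf G\in\partial h_k(\widehat{\mathbf B})$ for $k=1,2,3$.

For $h_1$, conjugacy and Lemma H.3 show that $\mathbf G\in\partial h_1(\mathbf B)$ if and only if $\mathbf B=t\widetilde{\mathbf B}/\gamma$. This matrix is $\widehat{\mathbf B}$.

For $h_2$, Lemma H.3 gives $Q(\mathbf G)=\omega^2>Q(\mathbf 0)$. The normal cone of $\{Q\le\omega^2\}$ at $\mathbf G$ is then the ray generated by $\widetilde{\mathbf B}$. So $\mathbf G\in\partial h_2(\mathbf B)$ if and only if $\mathbf B$ is a nonnegative multiple of $\widetilde{\mathbf B}$.

For $h_3$, we have $\mathbf G=\gamma\widehat{\boldsymbol\Sigma}\widehat{\mathbf B}+\mathbb X^\top\mathbf Z$. For $j\in\mathcal A$, $\|\widehat{\mathbf B}_j\|_2\ge\|\mathbf B_j^\star\|_2/8>\mu/(\gamma\phi)$, so the $j$th integral is locally constant. The rows of $\mathbb X^\top\mathbf Z$ vanish on $\mathcal A$ and have norm at most $\mu$ elsewhere. Hence $\mathbf G\in\partial h_3(\widehat{\mathbf B})$.

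For any $\mathbf B=\widehat{\mathbf B}+\boldsymbol\Delta$, the objective exceeds its value at $\widehat{\mathbf B}$ by
$$\tfrac12\|\mathbb X\boldsymbol\Delta\|_F^2+\{h_k(\mathbf B)-h_k(\widehat{\mathbf B})-\langle\mathbf G,\boldsymbol\Delta\rangle\}+\{\lambda\|\mathbb X\mathbf B\|_*-\lambda\|\mathbb X\widehat{\mathbf B}\|_*-\langle\mathbf R_2,\mathbb X\boldsymbol\Delta\rangle\}.$$
All three terms are nonnegative, so $\widehat{\mathbf B}$ is a minimizer. Every minimizer has $\mathbb X\boldsymbol\Delta=\mathbf 0$ and $\mathbf G\in\partial h_k(\mathbf B)$. This forces $\boldsymbol\Delta=\mathbf 0$, by the characterizations above for $k=1,2$ and by $\widehat{\boldsymbol\Sigma}\succ0$ for $k=3$.

Lemma H.2 now gives (i), (iii) and the first claim of (ii). Finally, $\|(\mathbf I-\mathbf P_{\widehat{\mathbf B}})\mathbf B^\star\|_F\le\|\mathbf B^\star-\mathbf B^\circ\mathbf P\|_F\le C\delta$. The two subspaces have equal dimension, so
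$$\|\mathbf P_{\widehat{\mathbf B}}-\mathbf P_{\mathbf B^\star}\|_F=\sqrt2\,\|(\mathbf I-\mathbf P_{\widehat{\mathbf B}})\mathbf P_{\mathbf B^\star}\|_F\le C\delta/\sigma_d .\qquad\square$$

## I Proof of the corollaries

*Proof of Corollary B.1.* Choose $m\to\infty$ with $m\le\min(\log n,\ s/\log n)$. Let $L$ be the largest integer with $a=\rho^L\ge\max(2a_n,4n^{-\alpha})$. For large $n$ we have $L\ge1$, and $L=o(\log n)$. It follows that
$$a=n^{-\alpha+o(1)},\quad(\varepsilon/2)^{2L}=n^{-o(1)},\quad Lm+1\le\min(s,\log^2n),\quad32m^L\le n^{2\alpha}.$$
Also $a\ge4\tau$ and $\Theta(Lm+1,a/2)\subseteq\Theta(s,a_n)$.

Take $\boldsymbol\Sigma=\boldsymbol\Sigma_{m,L}$. Theorem B.1(i),(ii) gives part (i) for both kinds of design. Theorem B.1(iii) requires $a^2\ge n^{-1/2-o(1)}$, which gives part (ii). The two terms in Theorem B.2 are $n^{\alpha-1/2-o(1)}$ and $n^{-1/4-\alpha/2-o(1)}$. The first exponent is no larger than the second when $\alpha\le1/6$, which gives part (iii). □

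*Proof of Corollary C.1.* Under (A1), Assumptions (A2) and (A3) hold with $\mathbf B^\star=\mathbf b$. For the fixed design, the conclusions of Lemma H.1 are direct Gaussian tail bounds, and the rest of Section H applies unchanged.

Let $\mathbf b\ne\mathbf 0$ have $s$ nonzero entries. Then $d=H=1$ and $a\sqrt s\le\sigma_1\le1$. For $h_1$, take $\lambda=0$ and $\gamma=C_2a^{-1}\sqrt{\ell/n}$. For $C$ large we have $\gamma\le1$, (C.1) holds, and $\delta\le a^{-1}\sqrt{2\ell/n}$. Theorem C.1 gives the first claim.

For $h_2$, take $\lambda=0$ and $\omega=C_2a^{-1}\sqrt{\ell/n}$. The row condition in (C.1) holds because $\sigma_1\le1$. The condition $\omega\le\sigma_1/C_2$ follows from $\sigma_1\ge a\ge C(\ell/n)^{1/4}$.

If $\mathbf b=\mathbf 0$, the proof of Lemma H.3 applies with $\mathcal A=\emptyset$ and $\mathbf W=\mathbf 0$. Then $Q$ vanishes near $\mathbf G$, and the unique solution is $\mathbf 0$ for both penalties. □
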